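# Exact Common Information of Gaussian Distributions under Graphical Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the least rate of shared randomness with which $n$ separate terminals can generate a Gaussian vector exactly, one coordinate each. For correlated Gaussian variables this rate was known only for a pair. We bound it by a convex program whose objective is the sum of those of minimum determinant and minimum trace factor analysis. The bound is exact for every latent star, every latent tree with non-dominant clusters, every fully observed Gaussian tree, and every factor model of coherence below $1/3$. For a star, the optimal generative model has either $1$ or $n-1$ factors. We then prove that some structural assumption is unavoidable. By combining slightly dominant stars, we show that it is undecidable whether the bound is exact, and that the exact common information of a Gaussian vector is not computable from its covariance matrix.

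## I. INTRODUCTION

### A. Motivation

Factor analysis writes a covariance matrix as $\Sigma=(\Sigma-D)+D$, with $D$ diagonal and both terms positive semidefinite. Each decomposition is a generative model: draw the common factors, then add independent noise to each observable. Minimum Trace Factor Analysis (MTFA) and its constrained version CMTFA choose the model by minimizing $\operatorname{tr}(\Sigma-D)$ [4], [5], [6]. Constrained Minimum Determinant Factor Analysis (CMDFA) maximizes $\det D$, which gives Wyner's common information [2], [3], [7].

Hasan, Wei and Moharrer [1] solved CMTFA for a latent star. The solution has rank $1$ if no loading dominates the others, and rank $n-1$ otherwise. Their aim was to attach a provably optimal generative model to Gaussian data, first to one cluster and then to clusters joined into a tree. But the trace is a surrogate cost, and it compares only Gaussian models. We ask for optimality against all generative models, at all block lengths. The cost is the entropy of the latent variable, and the distribution must be reproduced without error. This is the *exact common information* of Kumar, Li and El Gamal [8]. The minimum trace turns out to measure the extra cost of exactness.

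The closest earlier work concerns two terminals. Yu and Tan [10] proved the upper bound $\frac12\log\frac{1+\rho}{1-\rho}+\frac{\rho}{1+\rho}$ for a pair with correlation $\rho\ge0$. Yu [11] recently proved it tight, using Fathi's transport inequality [12]. For many terminals, Li and El Gamal [9] gave bounds whose additive gap grows with $n$. Our coding argument adapts the truncation and mixture method of [10] and the dyadic decomposition of [9]. Our converse uses the worst-case couplings of [10], [11] and the Gaussian saturation theorem of [13], [14].

On the computational side, Wyner's common information of finite sources is NP-hard [17], and Gaussian network capacity has recently been shown to be uncomputable [16]. Our negative result concerns a different quantity, whose approximate version is a convex program. It rests on $\mathrm{MIP}^*=\mathrm{RE}$ [15].

Our contributions are the following.

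- We give a convex program $\Gamma(\Sigma)$ that bounds the exact common information of every Gaussian vector, and we prove equality for all fully observed trees (Theorem 2).
- We obtain a closed form for latent trees with non-dominant clusters and for incoherent factor models (Theorem 3).
- We solve every latent star, dominant or not (Theorem 4).
- We prove that no computable formula covers all Gaussian vectors (Theorem 6).

Sections II and III give the notation and the problem. Section IV proves the general bounds. Sections V and VI treat the non-dominant and dominant cases, and Section VII gives numerical examples. Section VIII combines dominant clusters, and Section IX concludes.

## II. DEFINITIONS AND NOTATIONS

Logarithms are natural, and $h$ is differential entropy. We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean or Frobenius inner product and norm, also on tuples. The operator norm is $\|\cdot\|$, the entrywise product is $\circ$, and $\mathbf 1$ is the all-ones vector. Scalar functions act on symmetric matrices through their eigenvalues.

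For a symmetric matrix $A$ and a tuple $X=(X_i)$ of vectors or matrices, put
$$A[X]=\sum_{i,j}A_{ij}\langle X_i,X_j\rangle .$$
Symmetric $m\times m$ matrices $E_1,\dots,E_n$ *cover* $A$ if $\sum_i\langle x_i,E_ix_i\rangle\ge A[x]$ for all $x_i\in\mathbb R^m$. The same inequality then holds for matrices with $m$ rows.

As in [1], a vector $u$ is *dominant* if $|u_i|>\sum_{j\ne i}|u_j|$ for some $i$. The *coherence* of a subspace is the maximum of $x_i^2$ over all $i$ and all unit vectors $x$ in it.

A *minimum trace completion* of a symmetric matrix $P$ is a matrix $M\succeq0$ of least trace with the same off-diagonal entries as $P$. Its trace is denoted $\operatorname{mt}(P)$. This is the MTFA problem.

## III. FORMULATION OF THE PROBLEM

Let $\Sigma\succ0$ be $n\times n$, $K=\Sigma^{-1}$, and $\pi=\mathcal N(0,\Sigma)$. Let $X=(X_1,\dots,X_n)$, with $X_i\in\mathbb R^m$, consist of $m$ independent samples. Its density is $\pi^m$. The exact common information is
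$$T(\Sigma)=\lim_{m\to\infty}\frac1m\inf H(W),$$
where $W$ ranges over discrete variables that make $X_1,\dots,X_n$ conditionally independent. The limit exists by subadditivity. Wyner's common information is $C(\Sigma)=\min_D\frac12\log(\det\Sigma/\det D)$. Here and below, $D$ is diagonal with $0\prec D\preceq\Sigma$.

We compare $T$ with
$$\Gamma(\Sigma)=\min_D\ \frac12\left[\log\frac{\det\Sigma}{\det D}+\operatorname{mt}\!\left(I-D^{1/2}KD^{1/2}\right)\right].\tag{1}$$
The minimum exists because the objective is continuous and diverges as $\det D\to0$. Both $T$ and $\Gamma$ are unchanged when coordinates are rescaled or change sign. We may therefore normalize any given $D$ to be $I$, and we then write
$$P=I-K,\qquad 0\preceq P\prec I.$$

We use three facts about MTFA.

**(F1)** A completion $M\succeq0$ has minimum trace if and only if $MR=0$ for some correlation matrix $R$. Such an $R$ exists if the range of $M$ has coherence below $1/2$ [5], [6].

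**(F2)** Unit vectors $g_i$ with $\sum_iu_ig_i=0$ exist if and only if $u$ is non-dominant [1], [4], [6].

**(F3)** Suppose $w_j\ge0$ for $j\ge2$, and $\ell=-\sum_jw_j>0$. Then $ww^\top+\ell\operatorname{diag}(w)$ annihilates $\mathbf 1$, so
$$\big(ww^\top+\ell\operatorname{diag}(w)\big)[x]=\Big|\sum_{j\ge2}w_j(x_j-x_1)\Big|^2+\ell\sum_{j\ge2}w_j|x_j-x_1|^2\ge0 .$$
Up to signs, this matrix is the dominant solution of [1].

We also need the following theorem, first proved for even functions in [13].

**Theorem 1** (Courtade and Wang [14, Theorem 2]). *Fix a symmetric matrix $Q$, an integer $m$ and a constant $c$. Consider the inequality*
$$2\sum_ih(q_i)\le\sup\mathbb E\,Q[X]+c,$$
*where the supremum is over all couplings $X$ of the densities $q_1,\dots,q_n$ on $\mathbb R^m$. If it holds for all centered Gaussian densities, it holds for all centered densities with finite second moments.*

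The next lemma gives the optimality condition for (1).

**Lemma 1.** *Problem (1) is a convex program after a change of variables. Suppose $\Sigma\succeq I$, let $M$ be a minimum trace completion of $P$, and put $Q=I-M$. Then $D=I$ is optimal if and only if there is a matrix $\Lambda$ with*
$$\Lambda\succeq0,\qquad P\Lambda=0,\qquad \Lambda_{ii}=Q_{ii}\ \text{ for all } i.\tag{2}$$
*In that case $2\Gamma(\Sigma)=\log\det\Sigma+\operatorname{tr}M$.*

**Proof of Lemma 1.** The positive semidefinite completions in (1) are the matrices $D^{1/2}(\operatorname{diag}(b)^{-1}-K)D^{1/2}$ with $0\prec\operatorname{diag}(b)\preceq\Sigma$. Writing $D=\operatorname{diag}(a_i^2)$, we must minimize
$$\sum_i\big(-2\log a_i-K_{ii}a_i^2+a_i^2/b_i\big)$$
over $a$ and $b$, which range separately over convex sets. The last term is jointly convex. The first two together are convex because $D\preceq\Sigma$ implies $K_{ii}a_i^2\le1$.

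Since the objective is smooth, a point is optimal exactly when it is optimal in $a$ and in $b$ separately. Optimality in $b$ is the assumption on $M$. For this $b$, the remaining problem is to minimize $\sum_i(M_{ii}D_{ii}-\log D_{ii})$ subject to $D\preceq\Sigma$. It is convex and strictly feasible, and its KKT conditions at $D=I$ are (2). ∎

We call $(M,\Lambda)$ a *certificate*. Note that $Q$ and $K$ agree off the diagonal.

## IV. CODING AND CONVERSE

For a latent variable $W$, write $\mu=\mathbb E[X|W]$, $\tilde X=X-\mu$ and $v_i=\mathbb E|\tilde X_i|^2$. Conditional independence gives, for every symmetric $A$,
$$m\operatorname{tr}(A\Sigma)=\mathbb E\,A[\mu]+\sum_iA_{ii}v_i.\tag{3}$$

**Lemma 2.** *Let $Q$ agree with $K$ off the diagonal. Let $W$, not necessarily discrete, make the $X_i\in\mathbb R^m$ conditionally independent, with uniformly bounded conditional densities $q_i$. Let $E_i=E_i(W)$ be bounded measurable matrices that cover $Q$. Then*
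$$2mT(\Sigma)\le m\log\det\Sigma+nm-\sum_iQ_{ii}v_i+\mathcal D,$$
*where*
$$\mathcal D=\sum_i\Big(\mathbb E\langle\tilde X_i,E_i\tilde X_i\rangle-2h(X_i|W)+m\log2\pi\Big).$$

**Proof of Lemma 2.** Expand $K[x]$ around $\mu$ and use
$$K[\tilde x]\le\sum_i\big(\langle\tilde x_i,E_i\tilde x_i\rangle+(K_{ii}-Q_{ii})|\tilde x_i|^2\big).$$
This gives a pointwise bound
$$\log\frac{\prod_iq_i(x_i|w)}{\pi^m(x)}\le\sum_i\psi_i(w,x_i).$$
By (3), the number $r=\sum_i\mathbb E\psi_i$ is half the claimed upper bound. Each $\psi_i$ is integrable and at most a constant times $1+|\mu|^2+|x_i|^2$. By Jensen's inequality, $\mathbb Ee^{t\psi_i}<\infty$ for some $t>0$. We must show $mT\le r$.

*Truncation.* Fix $0<\epsilon<1/2$, take $N$ independent blocks, and put $\phi=\pi^{mN}$. Let $\tilde q_i$ be the $N$-fold conditional density, restricted to the event that the block average of $\psi_i$ is at most $\mathbb E\psi_i+\epsilon$. Then
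$$\prod_i\tilde q_i\le e^{N(r+n\epsilon)}\phi,\qquad \mathbb E_W\prod_i\tilde q_i\le\phi .$$
By the Chernoff bound, the expected mass removed is exponentially small in $N$.

*Cells.* A cell of level $j\ge N$ is a dyadic cube of side $2^{-j}$ in $[-j,j]^{nmN}$. There are $e^{O(Nj)}$ such cells, and $\log\phi$ varies by $O(Nj2^{-j})$ on each. Let $\phi_j$ equal the infimum of $\phi$ on each cell, and zero outside the box. Then $\phi_j\uparrow\phi$, and $\int(\phi-\phi_j)\le e^{-j/2}$ for large $N$.

*Codebook.* Draw $J=\lceil e^{N(r+n\epsilon+3\epsilon)}\rceil$ independent copies of $W^N$, and let $g$ be the average of the corresponding products $\prod_i\tilde q_i$. For a cell of level $N$, the Chernoff bound shows that its $g$-mass exceeds $1+e^{-\epsilon N}$ times its $\phi$-mass with probability at most $\exp(-e^{\epsilon N}/3)$. By a union bound and Markov's inequality, some codebook has no such cell and puts all but exponentially small mass in the box.

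Replace each $\tilde q_i$ by its averages on the corresponding cubes of side $2^{-N}$, and by zero outside the box. The resulting $\bar g$ is still a combination of $J$ product distributions. For large $N$, we have $g_0:=(1-2e^{-\epsilon N})\bar g\le\phi_N$.

*Exactness.* Write
$$\phi=g_0+(\phi_N-g_0)+\sum_{j>N}(\phi_j-\phi_{j-1}).$$
The remainder at level $j\ge N$ has mass exponentially small in $j$. It is a nonnegative combination of $e^{O(Nj)}$ uniform distributions on cubes, which are products. The index of this exact mixture therefore has entropy at most $\log J+O(1)$. Let $N\to\infty$ and then $\epsilon\to0$. ∎

**Lemma 3.** *Let $(M,\Lambda)$ be a certificate. Suppose that, in every dimension $m$,*
$$E_1,\dots,E_n\succ0\ \text{ cover } Q\quad\Longrightarrow\quad\sum_i\log\det E_i\ge0.\tag{4}$$
*Then $T(\Sigma)\ge\Gamma(\Sigma)$.*

**Proof of Lemma 3.** For centered Gaussians with covariances $D_i\succ0$, semidefinite duality gives $\sup\mathbb E\,Q[X]=\inf\sum_i\operatorname{tr}E_iD_i$, where the infimum is over covers. Every cover has $E_i\succeq Q_{ii}I\succeq0$, so we may restrict to positive definite covers. Since $\operatorname{tr}E_iD_i\ge m+\log\det E_iD_i$, condition (4) yields
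$$2\sum_ih(q_i)\le\sup\mathbb E\,Q[X]+nm\log2\pi\tag{5}$$
for centered Gaussians. Theorem 1 extends (5) to all centered densities with finite second moments.

Let a discrete $W$ be admissible at block length $m$. For each value $w$ we have $p(w)\prod_iq_i(x_i|w)\le\pi^m(x)$ almost everywhere. Averaging over products of small balls shows that this holds whenever each $x_i$ is a Lebesgue point of $q_i(\cdot|w)$. It therefore holds almost surely under every coupling of these densities. The densities are bounded and have Gaussian tails.

Take logarithms, take the supremum over couplings, apply (5), and average over $w$. This gives
$$2H(W)\ge m\log\det\Sigma+\mathbb E\,K[\mu]+\sum_i(K_{ii}-Q_{ii})v_i .$$
By (3) with $A=K$, the right side is $m\log\det\Sigma+nm-\sum_iQ_{ii}v_i$. Since $\Sigma\Lambda=\Lambda$, equation (3) with $A=\Lambda$ gives $\sum_iQ_{ii}v_i\le m\operatorname{tr}Q$. Hence $H(W)\ge m\Gamma(\Sigma)$. ∎

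**Theorem 2.** *For every $\Sigma\succ0$, $T(\Sigma)\le\Gamma(\Sigma)$. Equality holds in each of the following cases.*

*(a) Some certificate has $M_{ii}\le\max(P_{ii},\tfrac12)$ for all $i$.*

*(b) After sign changes, $K_{ij}\ge0$ for all $i\ne j$. This includes every Gaussian vector that is Markov on a tree.*

**Proof of Theorem 2.** Normalize an optimal $D$ to $I$. Write $X=W+Z$, with $W$ and $Z$ independent Gaussians and $Z$ standard. The matrices $E_i=I$ cover $Q$, and they give $v_i=m$ and $\mathcal D=0$. Lemma 2 yields $T\le\Gamma$. It remains to verify (4).

(a) By (F1), $MR=0$ for the Gram matrix $R$ of some unit vectors $g_i$. Thus $(Q\circ R)\mathbf 1=\mathbf 1$. Put $\Delta_i=(M_{ii}-P_{ii})_+$. Since $K\circ R\succeq0$, we have $Q\circ R\succeq-\operatorname{diag}(\Delta)$. Testing a cover on the matrices $g_i^\top\otimes X_i$ gives
$$\sum_i\langle X_i,E_iX_i\rangle\ge(Q\circ R)[X]\ge nm+\sum_i\big(2\operatorname{tr}(X_i-I)-\Delta_i|X_i-I|^2\big).$$
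With $X_i=(1+\Delta_i)(E_i+\Delta_iI)^{-1}$ this becomes
$$\sum_i\ \sum_{t\in\operatorname{spec}E_i}\frac{(1+\Delta_i)(t-1)}{t+\Delta_i}\ge0 .$$
The function $\log t-(1+\Delta)(t-1)/(t+\Delta)$ vanishes at $t=1$, and its derivative has the sign of $(t-1)(t-\Delta^2)$. For $\Delta\le1$ it is therefore nonnegative on $t>\Delta^2$. If $\Delta_i>0$, then $\Delta_i\le M_{ii}\le\frac12$, and every eigenvalue of $E_i$ is at least $Q_{ii}\ge\frac12$. This proves (4).

(b) The off-diagonal entries of $P$ are nonpositive. By (F1), we may take $M$ to be the graph Laplacian with these entries. Then $Q\mathbf 1=\mathbf 1$, and $Q$ is entrywise nonnegative by (2). Testing on $A_i=E_i^{-1/2}$ gives
$$nm\ge\sum_{i,j}Q_{ij}\operatorname{tr}A_iA_j\ge\sum_{i,j}Q_{ij}(m+\log\det A_iA_j)=nm-\sum_i\log\det E_i.\qquad∎$$

## V. NON-DOMINANT CASE

Consider observables
$$X_i=\alpha_iY_{l(i)}+Z_i,\qquad Z_i\sim\mathcal N(0,1-\alpha_i^2),\qquad 0<|\alpha_i|<1.\tag{6}$$
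The $Y_l$ are jointly Gaussian with unit variances, and the $Z_i$ are independent of each other and of $Y$. The leaves of a Gaussian latent tree have this form. Observables with the same parent $Y_l$ form a *cluster*. Put $\theta_i=|\alpha_i|/\sqrt{1-\alpha_i^2}$.

**Theorem 3.** *Suppose that one of the following holds.*

*(a) $\Sigma$ comes from (6), $D=\operatorname{diag}(1-\alpha_i^2)$, and $\theta$ is non-dominant on each cluster.*

*(b) $0\prec D\preceq\Sigma$, and the range of $D^{-1/2}(\Sigma-D)D^{-1/2}$ has coherence below $1/3$.*

*Let $s_1,\dots,s_r$ be the nonzero eigenvalues of $D^{-1}(\Sigma-D)$. Then*
$$T(\Sigma)=\frac12\sum_{j=1}^r\left[\log(1+s_j)+\frac{s_j}{1+s_j}\right].\tag{7}$$

**Proof of Theorem 3.** Normalize $D=I$. Then $P$ has the same range $\mathcal U$ as $\Sigma-I$, and its nonzero eigenvalues are $s_j/(1+s_j)$. By Lemma 1 and Theorem 2(a), it suffices to find a certificate with $M=P$. We thus need $R,\Lambda\succeq0$ that vanish on $\mathcal U$, with $R_{ii}=1$ and $\Lambda_{ii}=1-P_{ii}$.

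(a) The restrictions of $\theta$ to the clusters span a space containing $\mathcal U$, once signs are chosen so that $\alpha_i>0$. The block of $P$ on a cluster is $uu^\top$, where $u$ is a positive multiple of $\theta$ and $|u|<1$. Let $u_1$ be its largest entry, and put $u_i'=u_i\sqrt{1-u_i^2}$. Then $u_1'$ is the largest entry of $u'$, because
$$u_1'^2-u_j'^2=(u_1^2-u_j^2)(1-u_1^2-u_j^2)\ge0.$$
Also $u_1'\le\sum_{j\ge2}u_j\sqrt{1-u_1^2}\le\sum_{j\ge2}u_j'$. So $u$ and $u'$ are both non-dominant, and (F2) supplies block diagonal $R$ and $\Lambda$.

(b) Let $\nu<1/3$ be the coherence, so that $P_{ii}\le\nu$. Put $S=\operatorname{diag}(\sqrt{1-P_{ii}})$. The coherence of $S\mathcal U$ is at most $\nu/(1-\nu)<1/2$. By (F1), there are correlation matrices $R$ and $R'$ vanishing on $\mathcal U$ and $S\mathcal U$ respectively. Take $\Lambda=SR'S$. ∎

The matrix $R$ also certifies that $D$ solves CMDFA, so the logarithmic terms of (7) give $C(\Sigma)$. In these models, exactness costs a positive amount per factor, always less than half a nat.

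## VI. DOMINANT CASE

We now solve every latent star, that is, (6) with a single $Y$. Assume $n\ge3$ and, after sign changes, $\alpha_i>0$. For every choice of $D$, the normalized matrix $P$ has off-diagonal entries $u_iu_j$ for some positive vector $u$. Index the coordinates so that $u_1$ is largest, and put $\ell=(u_1-\sum_{j\ge2}u_j)_+$. By (F1)–(F3), a minimum trace completion has diagonal
$$M_{11}=u_1(u_1-\ell),\qquad M_{jj}=u_j(u_j+\ell)\quad(j\ge2),\tag{8}$$
and trace $|u|^2-\ell^2$. For the generating decomposition $D_0=\operatorname{diag}(1-\alpha_i^2)$ we have
$$P=uu^\top,\qquad u=\theta/\sqrt{1+s},\qquad s=|\theta|^2.\tag{9}$$

**Theorem 4.** *Every latent star has $T(\Sigma)=\Gamma(\Sigma)$. With $u$ from (9) and $M$ from (8), the decomposition $D_0$ is optimal if and only if the vector $(u_i\sqrt{1-M_{ii}})_i$ is non-dominant. In that case*
$$T(\Sigma)=\frac12\left[\log(1+s)+\frac s{1+s}-\ell^2\right].\tag{10}$$
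*Every optimal $D\ne D_0$ has $\operatorname{rank}(\Sigma-D)=n-1$.*

**Proof of Theorem 4.** Normalize an optimal $D$, and take $M$ from (8). Write $\Lambda$ as the Gram matrix of vectors $t_i$, so that $|t_i|^2=1-M_{ii}$. With $g=\sum_iu_it_i$, the equation $P\Lambda=0$ reads
$$(P_{ii}-u_i^2)\,t_i=-u_i\,g.\tag{11}$$
Since $0\preceq P\preceq I$, its off-diagonal entries are at most $\frac12$. Thus $M_{jj}\le u_1u_j\le\frac12$ for $j\ge2$.

Suppose $P_{11}<M_{11}$. Then $P_{11}<u_1^2$, and the $2\times2$ minors force $P_{jj}>u_j^2$ for $j\ge2$. By (11), the vectors $t_2,\dots,t_n$ point in the same direction. The first row of $P\Lambda=0$ now gives
$$P_{11}|t_1|=u_1\sum_{j\ge2}u_j|t_j|\ge\frac{M_{11}}{\sqrt2}>\frac{P_{11}}{\sqrt2}.$$
Hence $M_{11}<\frac12$. So Theorem 2(a) always applies, and every $t_i$ is nonzero.

If $g=0$, then (11) gives $P=uu^\top$. A rank one completion is unique for $n\ge3$, so $D=D_0$. If $g\ne0$, then $P-uu^\top$ is an invertible diagonal matrix, and $\operatorname{rank}P\ge n-1$. Equality holds because $\Lambda\ne0$.

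Finally, the criterion for $D_0$ and formula (10) follow from Lemma 1 and (F2). ∎

The correction $\ell^2$ in (10) is the trace advantage of the dominant solution computed in [1], applied here to $u$.

## VII. NUMERICAL RESULTS

For $n$ variables with common correlation $1/2$, formula (7) applies with $r=1$ and $s_1=n$.

| $n$ | $C$ (nats) | $T$ (nats) |
|---|---|---|
| 2 | 0.549 | 0.883 |
| 3 | 0.693 | 1.068 |
| 10 | 1.199 | 1.653 |

The first row agrees with [11].

Now take the star with $u=(0.41,0.2,0.2)$ in (9). It is dominant, with $\ell=0.01$, and $M$ has diagonal $(0.164,0.042,0.042)$. However,
$$0.41\sqrt{0.836}<0.375<0.391<0.4\sqrt{0.958}.\tag{12}$$
So one factor is still optimal, and $T\approx0.267$. This star has an imbalance $\ell$ in the trace problem, but none in condition (2). The next section accumulates many such imbalances.

## VIII. COMBINING DOMINANT CLUSTERS

We construct covariance matrices for which (4) encodes the halting problem. We then show that a failure of (4) lowers the rate by a computable amount.

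### A. A quadratic form from a game

**Theorem 5** (Ji, Natarajan, Vidick, Wright and Yuen [15]). *From a Turing machine one can compute a finite set $\mathcal A$, partitioned into classes $\mathcal A_x$, and a set $\mathcal L\subseteq\mathcal A^2$, with the following properties.*

*(i) If the machine halts, there are orthogonal projections $\Pi_a$ on some $\mathbb R^d$ with $\sum_{a\in\mathcal A_x}\Pi_a=I$ for all $x$, and $\Pi_a\Pi_b=0$ for all $(a,b)\in\mathcal L$.*

*(ii) Otherwise, for every $d$, all $d\times d$ matrices $G_a\succeq0$ with $\sum_{a\in\mathcal A_x}G_a=I$ for all $x$ satisfy $\sum_{(a,b)\in\mathcal L}\langle G_a,G_b\rangle\ge d/2$.*

Here $\mathcal A$ lists the question-answer pairs of the game in [15], and $\mathcal L$ lists the losing combinations. Part (i) is its perfect synchronous strategy, in tracial form [18] and written over the reals. Part (ii) is its soundness for a maximally entangled state. We add to $\mathcal L$ all pairs of distinct elements of one class, which preserves both parts. Put $p=|\mathcal A|$.

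**Lemma 4.** *One can compute a rational $\eta\in(0,1]$ and a rational symmetric $p\times p$ matrix $F$, with absolute row sums at most $1$, such that the following hold. If the machine halts, $F[\Pi]=0$ for some tuple of $d\times d$ projections with $|\Pi|^2\ge d$. Otherwise, $F[\Pi]\ge\eta|\Pi|^2$ for every tuple of projections.*

**Proof of Lemma 4.** Put $S_x=\sum_{a\in\mathcal A_x}\Pi_a$ and, before rescaling,
$$F[\Pi]=\sum_x|S_x-S_1|^2+\sum_{(a,b)\in\mathcal L}\langle\Pi_a,\Pi_b\rangle .$$
The halting case is immediate.

Otherwise let $F[\Pi]=\epsilon^2$, and let $\lesssim$ hide a fixed polynomial in $p$. Since $\langle\Pi_a,\Pi_b\rangle=|\Pi_a\Pi_b|^2$, we have $|S_1^2-S_1|\lesssim\epsilon$, and $|\Pi_aS_x-\Pi_a|\lesssim\epsilon$ for $a\in\mathcal A_x$. The spectral projection $\Pi_0$ of $S_1$ on $[\frac12,\infty)$ satisfies $|S_1-\Pi_0|\le2|S_1^2-S_1|$. Hence $|S_x-\Pi_0|\lesssim\epsilon$ and $|\Pi_a\Pi_0-\Pi_a|\lesssim\epsilon$.

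Let $N_x=\max(\Pi_0S_x\Pi_0,1)^{-1/2}$ on the range of $\Pi_0$, and $N_x=0$ on its complement. Then $|N_x-\Pi_0|\lesssim\epsilon$. The matrices $N_x\Pi_aN_x$, $a\in\mathcal A_x$, sum to at most $\Pi_0$, with a deficit of norm $\lesssim\epsilon$. Adding the deficit to one of them gives matrices $G_a$ as in (ii) on the range of $\Pi_0$, with $|G_a-\Pi_a|\lesssim\epsilon$.

By (ii), $\operatorname{rank}\Pi_0\lesssim\epsilon^2+\epsilon|\Pi|$. Also $|\Pi|^2\le\sum_x|S_x|^2\lesssim\operatorname{rank}\Pi_0+\epsilon^2$. Therefore $|\Pi|\lesssim\epsilon$. Rescaling $F$ completes the proof. ∎

### B. The covariance matrix

Put $\delta=\eta/32$. Choose a rational $0<c\le\delta\eta/(64p)$ and an even integer $k$ with
$$\frac{1+\delta\eta/4}{c}\le\log k,\qquad \log\frac{2k}c\le\frac{1+\delta\eta/2}{c}.\tag{13}$$
Such a $k$ exists once $c$ is small enough. Define
$$B=c(I-\delta F),\qquad\lambda_a=B_{aa}/k,\qquad f_a=1+(B\mathbf 1)_a-\lambda_a .$$
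Then $B\succeq\frac c2I$, $\ \frac c{2k}\le\lambda_a\le\frac{2c}k$, and $1\le f_a\le1+2c$.

There are two sets of coordinates. The set $\mathcal S$ consists of $p$ groups of size $k$, indexed by $a\in\mathcal A$. The set $\mathcal C$ consists of $N$ clusters of size three. Put
$$w=(-0.41,\,0.2,\,0.2),\qquad\ell=0.01,\qquad H=\tfrac1kB\otimes\mathbf 1\mathbf 1^\top,$$
and let $\beta_i=f_a/(N\ell)$ for $i$ in group $a$. Since $\beta=O(1/N)$, we can choose $N$ so that
$$\|\beta\|_1\le\frac\ell2,\qquad N\|\beta\|_\infty\|\beta\|_1\le\frac c{4k},\qquad \frac{8pk}{cN\ell^2}\le1.\tag{14}$$
Define $P$ by the blocks
$$P_{\mathcal{CC}}=I_N\otimes ww^\top,\qquad P_{\mathcal{CS}}=\mathbf 1_N\otimes w\beta^\top,\qquad P_{\mathcal{SS}}=H+\tfrac14I .$$
Finally, set
$$\Sigma=(I-P)^{-1},\qquad M=P-\operatorname{diag}(P\mathbf 1),\qquad Q=I-M,\qquad \ell'=\ell-\|\beta\|_1.$$

The choice of $f_a$ makes $Q_{ii}=0$ on $\mathcal S$. For a tuple $x$, let $\bar x_a$ be its group averages, and put $\xi_l=\sum_jw_jx_{lj}$ and $z=-\frac1{N\ell}\sum_l\xi_l$. Direct expansion gives
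$$\begin{aligned}Q[x]={}&\sum_a\lambda_a\sum_{i\in a}|x_i|^2-kB[\bar x]+2k\sum_af_a\langle\bar x_a,z\rangle\\&+\sum_l\Big(\sum_j(1-\ell'w_j)|x_{lj}|^2-|\xi_l|^2\Big).\end{aligned}\tag{15}$$

**Lemma 5.** *The matrix $\Sigma$ is rational and satisfies $\Sigma\succeq I+\frac18I_{\mathcal S}$, where $I_{\mathcal S}$ is the coordinate projection onto $\mathcal S$. Moreover, $M$ is part of a certificate.*

**Proof of Lemma 5.** Let $w^{(l)}$ equal $w$ on cluster $l$, $\beta$ on $\mathcal S$, and zero elsewhere. Put $H'=H-N\beta\beta^\top$, supported on $\mathcal S$. By (14),
$$P=\sum_lw^{(l)}w^{(l)\top}+H'+\tfrac14I_{\mathcal S}\succeq\tfrac18I_{\mathcal S}.$$
Also $\|P\|\le\frac14+2c+\|P_{\mathcal{CS}}\|<1$. Thus $\Sigma\succeq I+P$, which proves the first claim.

Next,
$$M=\sum_l\big(w^{(l)}w^{(l)\top}+\ell'\operatorname{diag}w^{(l)}\big)+\big(H'-\operatorname{diag}(H'\mathbf 1)\big).$$
For $x\in\mathbb R^n$, let $t$ be the distance from $x_{\mathcal S}$ to the constant vectors. By (F3), the sum over $l$ contributes at least $N\ell'\min_i\beta_i\,t^2\ge t^2/2$ to $M[x]$. The last matrix annihilates constants and has norm at most $\frac12$, since $H'$ has absolute row sums at most $\frac14$. Hence $M\succeq0$. As $M\mathbf 1=0$, (F1) shows that $M$ has minimum trace.

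On each cluster, $0<Q_{11}\le0.836$ and $Q_{22}=Q_{33}\ge0.958$. By (12) and (F2), some positive semidefinite $3\times3$ matrix with this diagonal annihilates $w$. Let $\Lambda$ have this block on every cluster and vanish elsewhere. Then (2) holds. ∎

### C. The two cases

**Lemma 6.** *If the machine does not halt, then (4) holds.*

**Proof of Lemma 6.** Let $E_i\succ0$ cover $Q$. Split each group $a$ into pairs $\{i,i'\}$. Since $Q_{ii}=Q_{i'i'}=0$ and $Q_{ii'}=-\lambda_a$, we have $E_{i'}\succeq\lambda_a^2E_i^{-1}$. By standard properties of the matrix geometric mean [19, Chapter 4], $G=E_i\#E_{i'}$ satisfies
$$G\succeq\lambda_aI,\qquad G^{-1}\preceq\tfrac12(E_i^{-1}+E_{i'}^{-1}),\qquad(\det G)^2=\det E_i\det E_{i'}.$$
Let $A_a^2$ be the average of $G^{-1}$ over the pairs, with $A_a\succ0$. Let $\hat E_a^{-1}$ be the average of $E_i^{-1}$ over the group. Using the concavity of $\log\det$,
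$$A_a^2\preceq\frac{2k}cI,\qquad\hat E_a\preceq A_a^{-2},\qquad\sum_{i\in a}\log\det E_i\ge-2k\log\det A_a.$$

Test the cover on $X_j=E_j^{-1/2}$ for $j\in\mathcal C$, and on
$$X_i=E_i^{-1}\hat E_a\bar X_a\quad(i\in a),\qquad \bar X_a=\min(A_a,\,1+1/c).$$
Then $\sum_i\langle X_i,E_iX_i\rangle\le nm$, and the group averages are $\bar X_a$. By (15), replacing each $X_i$, $i\in\mathcal S$, by its group average does not increase $Q[X]$. Write the resulting tuple as $I+Y$, and put $\bar Y_a=\bar X_a-I$. Since $Q\mathbf 1=\mathbf 1$,
$$0\ge2\sum_i\operatorname{tr}Y_i+Q[Y].$$

We have $Q_{\mathcal{CC}}\succeq\frac12I$, and (14) gives $2\|P_{\mathcal{CS}}\|^2\le\min_a\lambda_a$. The cross term in (15) is therefore absorbed, and $Q[Y]\ge-kB[\bar Y]$. On $\mathcal C$ we have $\log\det E_j\ge-2\operatorname{tr}Y_j$. Combining these bounds,
$$\frac1k\sum_i\log\det E_i\ge\sum_a\operatorname{tr}\big(2\bar Y_a-c\bar Y_a^2-2\log A_a\big)+c\delta F[\bar Y].\tag{16}$$

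Let $\Pi_a$ be the spectral projection of $A_a$ on $[1+1/c,\infty)$, and write $\bar Y=\Pi/c+Y'$. By (13), each eigenvalue in this range contributes at least $1/c-\log(2k/c)\ge-\delta\eta/(2c)$ to the trace in (16).

Every other eigenvalue $1+y$ contributes $2y-cy^2-2\log(1+y)\ge cy^2/2$. Indeed, $(y-\log(1+y))/y^2$ is decreasing, and it is at least $3c/4$ at $y=1/c$.

Finally, Lemma 4 and $\|F\|\le1$ give
$$c\delta F[\bar Y]\ge\frac{\delta\eta}c|\Pi|^2-2\delta|\Pi||Y'|-c\delta|Y'|^2\ge\frac{\delta\eta-4\delta^2}c|\Pi|^2-\frac c2|Y'|^2 .$$
Since $4\delta^2=\delta\eta/8$, the right side of (16) is nonnegative. ∎

**Lemma 7.** *Suppose the machine halts, and take $\Pi_a$ on $\mathbb R^d$ from Lemma 4. For $i$ in group $a$, let $V_i$ be uniform on a centered cube of side $2\sqrt k$ in the range of $\Pi_a$. Put $V_j=0$ on $\mathcal C$, and let the $Z_i$ be independent standard Gaussians. Then some cover of $Q$ satisfies*
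$$\sum_i\Big(\mathbb E\langle V_i+Z_i,E_i(V_i+Z_i)\rangle-2h(V_i+Z_i)+d\log2\pi\Big)\le-kd.\tag{17}$$

**Proof of Lemma 7.** Put $\Pi_a^\perp=I-\Pi_a$. Define the symmetric matrix $\Theta$ by
$$\langle z,\Theta z\rangle=\max_x\Big(2\sum_af_a\langle x_a,z\rangle-B[x]-\sum_a|\Pi_a^\perp x_a|^2\Big).$$
Then $0\preceq\Theta\preceq(8p/c)I$, so $\Psi=k\Theta/(N\ell^2)\preceq I$ by (14). Take
$$E_i=\lambda_aI+\Pi_a^\perp\quad(i\in a),\qquad E_{lj}=(1-\ell'w_j)I+\ell w_j(I-\Psi).$$

By convexity, the first line of (15) exceeds $\sum_{i\in\mathcal S}\langle x_i,E_ix_i\rangle$ by at most $k\langle z,\Theta z\rangle\le\sum_l\langle\xi_l,\Psi\xi_l\rangle$. Applying (F3) to the vectors $(I-\Psi)^{1/2}x_{lj}$ gives
$$-\langle\xi_l,(I-\Psi)\xi_l\rangle\le\ell\sum_jw_j\langle x_{lj},(I-\Psi)x_{lj}\rangle .$$
These two bounds show that the $E_i$ cover $Q$.

Summing the definition of $\Theta$ over a basis gives
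$$\operatorname{tr}\Theta=\max_X\Big(2\sum_af_a\operatorname{tr}X_a-c|X|^2+c\delta F[X]-|\Pi^\perp X|^2\Big).$$
Write $X=\Pi/c+Y$. Using $F[\Pi]=0$ and $|\Pi|^2\le pd$, the maximand splits into four parts:
$$\begin{aligned}
2\langle\Pi,X\rangle-c|X|^2&=|\Pi|^2/c-c|Y|^2,\\
2\langle\Pi^\perp,X\rangle-|\Pi^\perp X|^2&\le pd,\\
2\textstyle\sum_a(f_a-1)\operatorname{tr}X_a&\le4c\sqrt{pd}\,|X|\le5pd+\tfrac c2|Y|^2,\\
c\delta F[X]&\le4\delta^2|\Pi|^2/c+\tfrac c2|Y|^2 .
\end{aligned}$$
Thus $\operatorname{tr}\Theta\le(1+\delta\eta/8)|\Pi|^2/c+6pd$.

The coordinates in $\mathcal C$ contribute
$$\sum_{l,j}(\operatorname{tr}E_{lj}-d)=k\operatorname{tr}\Theta-N\ell\|\beta\|_1d\le k\operatorname{tr}\Theta$$
to (17). For $i\in a$ and $r=\operatorname{rank}\Pi_a$, we have $2h(V_i+Z_i)\ge r\log4k+(d-r)\log2\pi e$. So this coordinate contributes at most
$$\lambda_ad(1+k)+r\log(\pi/2)-r\log k\le d-r\log k.$$
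By (13), the total is at most $k\big(7pd-\delta\eta|\Pi|^2/(8c)\big)$. This is at most $-kd$, since $|\Pi|^2\ge d$ and $c\le\delta\eta/(64p)$. ∎

### D. Hiding the noise inside a Gaussian vector

The dimension $d$ has no computable bound. We must therefore use the noise of Lemma 7 on a fraction of the coordinates that does not depend on $d$.

**Lemma 8.** *Given positive integers $\kappa$ and $\sigma^2$, one can compute an integer $L$ with the following property. Let $V_1,\dots,V_\kappa$ be independent, each uniform on a centered cube of side $2\sigma$ in some subspace of $\mathbb R^d\subset\mathbb R^m$, where $m=Ld$. Then there is a random pair $(O,U)$, independent of $V$, with $O$ orthogonal and $U\in(\mathbb R^m)^\kappa$, such that the law of $(U_i+OV_i)_i$ is at most $4$ times the standard Gaussian measure.*

**Proof of Lemma 8.** The Gram matrix of $\kappa$ standard Gaussian vectors has the Wishart density
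$$\omega(G)\propto(\det G)^{(m-\kappa-1)/2}e^{-\operatorname{tr}G/2}.$$
By Markov's inequality, $\Omega=\{G:|G-mI|\le2\kappa\sqrt m\}$ has probability at least $\frac12$.

Let $Y=\operatorname{Gram}(V)-\mathbb E\operatorname{Gram}(V)$. Its entries are at most $\sigma^2d$ in absolute value. Hoeffding's inequality, conditioned on $V_j$ for an off-diagonal entry $Y_{ij}$, gives
$$\Pr\big(|Y|>\kappa\sigma^2\sqrt d\,t\big)\le2\kappa^2e^{-t^2/2}.\tag{18}$$
Take $L\ge4\kappa$ so large that $2\kappa\sqrt m+\kappa\sigma^2d\le m/2$ for all $d$. On $\Omega$, the gradient $\frac12G^{-1}((m-\kappa-1)I-G)$ of $\log\omega$ has norm at most $3\kappa/\sqrt m$. Wherever $G\succeq mI/2$, its Hessian has norm at most $2/m$. Hence
$$\omega(G)\le\omega(G+Y)\exp\big(3\kappa|Y|/\sqrt m+|Y|^2/m\big)\qquad(G\in\Omega).$$
By (18), a computable increase of $L$, independent of $d$, makes the expectation of this exponential at most $2$. If $G$ is drawn from $\omega$ conditioned on $\Omega$, independently of $V$, then $G+Y$ has density at most $4\omega$.

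Choose vectors $U_i'$ orthogonal to $\mathbb R^d$ with Gram matrix $G-\mathbb E\operatorname{Gram}(V)\succ0$. Let $O$ be an independent Haar orthogonal matrix, and put $U_i=OU_i'$. The tuple $U+OV$ is orthogonally invariant and has Gram matrix $G+Y$. All invariant laws have the same conditional law given the Gram matrix, so the claim follows. ∎

We can now prove the result of this section.

**Theorem 6.** *From any Turing machine one can compute a rational matrix $\Sigma\succ0$ and a rational $\epsilon>0$ such that*

- *if the machine does not halt, then $T(\Sigma)=\Gamma(\Sigma)$;*
- *if it halts, then $T(\Sigma)\le\Gamma(\Sigma)-\epsilon$.*

*Consequently, it is undecidable whether $T(\Sigma)=\Gamma(\Sigma)$. No algorithm, given a rational covariance matrix and an accuracy, approximates $T(\Sigma)$ to that accuracy.*

**Proof of Theorem 6.** Use the matrix $\Sigma$ constructed above. If the machine does not halt, Theorem 2 and Lemmas 3, 5 and 6 give $T=\Gamma$.

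Let $L$ come from Lemma 8 with $\kappa=pk$ and $\sigma^2=8k$, and put $\epsilon=k/(8L)$. Suppose the machine halts. Take $d$ and independent $V_i$ from Lemma 7, and let $m=Ld$. By Lemma 5, we can write $X=X^0+X^1+Z$ as a sum of independent Gaussians. Here $Z$ is standard, and $X^1$ has independent entries of variance $\frac18$ on $\mathcal S$ and vanishes on $\mathcal C$. After rescaling, Lemma 8 gives a probability measure $\nu$ with
$$\operatorname{law}(X^1)=\tfrac14\operatorname{law}(U+OV)+\tfrac34\nu .$$

Let $W$ record which branch of this mixture occurs. In the first branch it also records $(X^0,O,U)$, and in the second it records $(X^0,X^1)$. The $X_i$ are conditionally independent given $W$, with bounded densities.

In the first branch, extend the cover of Lemma 7 by the identity outside $\mathbb R^d$, and conjugate it by $O$. This is a cover because $Q\preceq I$. In the second branch, use $E_i=I$. By (17), $\mathcal D\le-kd/4$.

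Since $Q_{ii}=0$ on $\mathcal S$ and $v_j=m$ on $\mathcal C$, we have $\sum_iQ_{ii}v_i=m\operatorname{tr}Q$. Lemma 2 now gives $2mT\le2m\Gamma-kd/4$, that is, $T\le\Gamma-\epsilon$.

The number $\Gamma=\frac12(\log\det\Sigma+\operatorname{tr}M)$ is computable. Approximating $T$ within $\epsilon/3$ would therefore decide the halting problem. ∎

## IX. CONCLUSION

Minimum determinant and minimum trace factor analysis together determine the cost of exact generation for latent stars, latent trees with non-dominant clusters, fully observed trees, and incoherent factor models. In these cases a code built on a Gaussian factor model is optimal against all latent variables and all block lengths. For general covariance matrices such codes can be beaten, and the optimal rate is uncomputable, although Wyner's common information remains a convex program.

Two questions remain open. The matrices of Section VIII do not come from latent trees, and we do not know whether $T=\Gamma$ for every latent tree with dominant clusters. The reduction also uses an unbounded number of terminals, so it does not settle computability for fixed $n$.

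## REFERENCES

[1] M. M. Hasan, S. Wei and A. Moharrer, "Latent factor analysis of Gaussian distributions under graphical constraints," arXiv:2001.02712, 2020.

[2] M. M. Hasan, S. Wei and A. Moharrer, "Algebraic properties of Wyner common information solution under graphical constraints," arXiv:1901.06466, 2019.

[3] A. Moharrer and S. Wei, "Algebraic properties of solutions to common information of Gaussian graphical models," *Proc. Allerton Conf.*, 2017.

[4] W. Ledermann, "On a problem concerning matrices with variable diagonal elements," *Proc. Roy. Soc. Edinburgh*, vol. 60, 1940.

[5] G. Della Riccia and A. Shapiro, "Minimum rank and minimum trace of covariance matrices," *Psychometrika*, vol. 47, 1982.

[6] J. Saunderson, V. Chandrasekaran, P. A. Parrilo and A. S. Willsky, "Diagonal and low-rank matrix decompositions, correlation matrices, and ellipsoid fitting," *SIAM J. Matrix Anal. Appl.*, vol. 33, 2012.

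[7] A. D. Wyner, "The common information of two dependent random variables," *IEEE Trans. Inf. Theory*, vol. 21, 1975.

[8] G. R. Kumar, C. T. Li and A. El Gamal, "Exact common information," *Proc. IEEE ISIT*, 2014.

[9] C. T. Li and A. El Gamal, "Distributed simulation of continuous random variables," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[10] L. Yu and V. Y. F. Tan, "On exact and ∞-Rényi common informations," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[11] L. Yu, "Exact common information and exact channel synthesis for correlated Gaussian sources," arXiv:2608.26012, 2026.

[12] M. Fathi, "A sharp symmetrized form of Talagrand's transport-entropy inequality for the Gaussian measure," *Electron. Commun. Probab.*, vol. 23, 2018.

[13] S. Nakamura and H. Tsuji, "A generalized Legendre duality relation and Gaussian saturation," arXiv:2409.13611, 2024.

[14] T. A. Courtade and E. Wang, "Generalized Blaschke–Santaló-type inequalities, without symmetry restrictions," arXiv:2509.08998, 2025.

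[15] Z. Ji, A. Natarajan, T. Vidick, J. Wright and H. Yuen, "MIP\* = RE," arXiv:2001.04383.

[16] "The uncomputability of Gaussian network capacity," arXiv:2612.51166.

[17] R. Bruno and U. Vaccaro, "Wyner's common information and the common entropy are NP-hard to compute," arXiv:2610.15402, 2026.

[18] V. I. Paulsen, S. Severini, D. Stahlke, I. G. Todorov and A. Winter, "Estimating quantum chromatic numbers," *J. Funct. Anal.*, vol. 270, 2016.

[19] R. Bhatia, *Positive Definite Matrices*. Princeton University Press, 2007.
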